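# A Sharp Threshold for Radar Phase Code Design When the Covariance Is Processed Before the Similarity Code Is Known

Claude

*Autonomous unpublished manuscript*

## Abstract

The phase coding algorithms of De Maio, De Nicola, Huang, Luo, and Zhang solve a relaxation that ignores the similarity code. They then round $L$ random samples toward that code and keep the best. We determine how far this architecture can be improved, allowing arbitrary preprocessing, arbitrary rounding, and unlimited computation. Performance is measured against the constrained optimum, in the worst case over all disturbance covariances and similarity codes.

For continuous phases and each fixed similarity parameter $0<\epsilon<2$, we find an exact threshold $r_\star$. Every approximation ratio below $r_\star$ is attained with one randomization and $O(N)$ stored bits, where $N$ is the code length. Every fixed ratio above it requires $2^{\Omega(N)}$ randomizations if each uses $O(N)$ stored bits, and $\Omega(N^2)$ bits if the number of randomizations is bounded. Both orders are optimal for ratios below one. With $\theta=\arccos(1-\epsilon^2/2)$, the threshold equals $(\theta+\sin\theta)^2/\pi^2$ for $\epsilon\ge\sqrt2$, and it tends to $4/(\pi^2+4)$ as $\epsilon\to0$. For an alphabet of size $M$, we obtain the exact threshold when the admissible phases span at least a half circle, and locate it within a factor $1-O(M^{-2})$ otherwise. The lower bounds use no complexity assumption.

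**Index Terms:** Radar Phase Codes, Similarity Constraint, Randomization, Approximation Threshold, Communication Lower Bounds.

## I. INTRODUCTION

In colored Gaussian disturbance, the Signal to Noise Ratio (SNR) of a phase coded pulse train is a positive semidefinite quadratic form in the code. In [1], this form is maximized over the phase codes within $l_\infty$ distance $\epsilon$ of a similarity code $\boldsymbol c_0$ with a good ambiguity function. Two algorithms based on Semidefinite Program (SDP) relaxation and randomization are given there, for continuous and finite alphabets. Their approximation bounds are proved, and a few randomizations are observed to suffice in experiments.

Without the similarity constraint, the ratio $\pi/4$ is attained for continuous phases in [2], [3], and improving it is shown to be NP-hard in [4]. Related sharp ratios for kernel clustering are found in [5]. The similarity constraint is carried over to MIMO radar in [6], and relaxations that incorporate phase constraints are developed in [7]. In all these works, the optimizer sees the whole instance.

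The algorithms of [1] have a special feature: their SDP does not involve $\boldsymbol c_0$, and their Gaussian samples can be drawn before $\boldsymbol c_0$ is chosen. The expensive work can therefore be done off-line and reused when the similarity code changes from burst to burst or from one transmitter to another. Off-line codebooks are also suggested in [1] to save computation. This raises the question of how much can be gained from better relaxations, better stored codes, better rounding, or more randomizations, while keeping this feature.

We answer this question in the worst case over all covariances and similarity codes. Suppose that $L$ records of $B$ bits each are prepared from the covariance. Once $\boldsymbol c_0$ is known, each record is turned into a feasible code, and the best code is selected at no cost. For continuous phases and fixed $\epsilon\in(0,2)$, we compute a number $r_\star$ with two properties.

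- Every ratio below $r_\star$ is attained with $L=1$ and $B=O(N)$, if the off-line computation is unrestricted.
- Every fixed ratio above $r_\star$ requires $(B+\log_2 2L)\log_2 2L=\Omega(N^2)$.

Thus, in the worst case, $2^{o(N)}$ records of linear size do asymptotically no better than one such record, even when they are tailored to the true covariance. The same holds for finite alphabets whose admissible phases span at least a half circle. For narrower finite sets, our two bounds on the threshold differ by the factor $(M/\pi)^2\sin^2(\pi/M)$, which exceeds $0.987$ for $M=16$.

The closest lower bounds that we know come from communication complexity. It is proved in [8] that approximating all values of a positive semidefinite form requires $\Omega(N^2)$ bits. That result does not determine the memory needed to output one good feasible point, which turns out to be linear below $r_\star$. A sharp one-way communication threshold for submodular maximization is found in [9]. Like the one in [9], our construction hides an index, as in the classical indexing problem [10]. We handle exponentially many records through a direct sum and a moment argument in the spirit of [11].

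On the algorithmic side, the constant $(\theta+\sin\theta)^2/\pi^2$ is a limiting case of known loss formulas for single-beam steering with restricted phases [12], [13]. Averaging over a common phase rotation is also used in [13]. Our contributions are the converse, which covers every encoding and rounding rule, and the exact threshold, which for narrow arcs differs from the single-beam constant.

Section II recalls the signal model. Section III defines off-line schemes and states the main theorem. Sections IV and V prove the upper and lower bounds. Section VI compares the threshold with the bounds of [1], and Section VII lists what remains open.

## II. SYSTEM MODEL

We write $(\cdot)^*$ for conjugation, $(\cdot)^\dagger$ for conjugate transposition, and $\odot$ for the Hadamard product, and we put $j=\sqrt{-1}$. Let $\boldsymbol\Sigma$ be the disturbance covariance and $\boldsymbol p$ the unimodular Doppler steering vector. As shown in [1], the detection probability of a code $\boldsymbol c\in\mathbb C^N$ increases with $\boldsymbol c^\dagger\boldsymbol R\boldsymbol c$, where $\boldsymbol R=\boldsymbol\Sigma^{-1}\odot(\boldsymbol p\boldsymbol p^\dagger)^*$. For any $\boldsymbol p$, every positive definite $\boldsymbol R$ arises in this way.

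To track the dependence on dimension, we work with positive semidefinite $\boldsymbol R$ of rank at most $\rho$, where $1\le\rho\le N$. The general case is $\rho=N$. The end of Section V explains why the lower bounds also hold for positive definite matrices.

The alphabet $\Gamma$ is either the unit circle $\mathbb T$ or the group $\Omega_M$ of $M$-th roots of unity, $M\ge3$. Put
$$K=\{x\in\Gamma:\ |x-1|\le\epsilon\}.$$
Throughout, $\Gamma$ and $\epsilon$ are fixed, and $K$ is neither $\{1\}$ nor $\Gamma$. Then $K$ consists of the points of $\Gamma$ with phase in $[-\theta,\theta]$, where $0<\theta<\pi$ and $e^{\pm j\theta}\in K$. For $\Gamma=\mathbb T$, we have $\theta=\arccos(1-\epsilon^2/2)$. For $\Gamma=\Omega_M$, this angle is rounded down to a multiple of $2\pi/M$.

Given $\boldsymbol c_0\in\Gamma^N$, the feasible codes are $\boldsymbol c=\boldsymbol c_0\odot\boldsymbol x$ with $\boldsymbol x\in K^N$. Define
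$$v(\boldsymbol R,\boldsymbol c_0)=\max_{\boldsymbol c\text{ feasible}}\boldsymbol c^\dagger\boldsymbol R\boldsymbol c,\qquad v_{\mathbb T}(\boldsymbol R)=\max_{\boldsymbol c\in\mathbb T^N}\boldsymbol c^\dagger\boldsymbol R\boldsymbol c .$$
By convexity, $v_{\mathbb T}(\boldsymbol R)$ is also the maximum over $\|\boldsymbol c\|_\infty\le1$.

## III. OFF-LINE DESIGN CRITERIA

A **$(B,L)$-scheme** has three steps. They share a random seed $U$ that is independent of the input.

1. From $\boldsymbol R$ and $U$, produce records $S_1,\dots,S_L\in\{0,1\}^B$.
2. Given $\boldsymbol c_0$, form the candidates $\boldsymbol c_l=g(l,S_l,\boldsymbol c_0,U)$, where $g$ always returns a code feasible for $\boldsymbol c_0$.
3. Select the candidate with the largest true objective value.

All maps are assumed measurable, and their running time is unrestricted. The scheme has **ratio $r$ at rank $\rho$** if
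$$E\Big[\max_l\boldsymbol c_l^\dagger\boldsymbol R\boldsymbol c_l\Big]\ge r\,v(\boldsymbol R,\boldsymbol c_0)$$
for every $\boldsymbol R\succeq0$ of rank at most $\rho$ and every $\boldsymbol c_0\in\Gamma^N$. We put $\lambda=\log_2(2L)$ and call $(B+\lambda)\lambda$ the **cost** of the scheme. For $L=1$, the cost is $B+1$.

Both algorithms of [1] have this form. Their Gaussian vector can be generated as $\boldsymbol y\odot\boldsymbol\xi$. Here the covariance of $\boldsymbol\xi$ is the SDP solution, which depends only on $\boldsymbol R$, and $\boldsymbol y$ depends only on $\boldsymbol c_0$ and $\epsilon$. The rounding uses only the phases of $\boldsymbol\xi$. In the finite alphabet algorithm, it suffices to know the sector of width $2\pi/(M|K|)$ containing each phase, so $B\le\lceil2N\log_2M\rceil$. The continuous algorithm has $B=O(N)$ when the phases are stored with any fixed word length.

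We now define the threshold. For $w\in\mathbb C$, let
$$h(w)=\max_{x\in K}\Re[x^*w],$$
and let $\Pi(w)$ be a maximizer, that is, a point of $K$ nearest to $w$. The function $h$ is convex, positively homogeneous, and 1-Lipschitz. Let $\omega$ be uniform on $\Gamma$. For $0\le m\le1$, put
$$G(m)=\max_{|u_0|^2+|u_1|^2=1}E\,h(mu_0+u_1\omega),\tag{1}$$
where $u_0,u_1\in\mathbb C$, and
$$H(m)=\begin{cases}m\cos\theta+\sqrt{1-m^2}\,\sin\theta,&m<\cos\theta,\\ 1,&m\ge\cos\theta.\end{cases}\tag{2}$$
The threshold is
$$r_\star=\min_{0\le m\le1}\frac{G(m)^2}{H(m)^2}.\tag{3}$$

There is a second expression for $G$. For a map $f:\Gamma\to K$, let $a_f=E[f(\omega)]$ and $b_f=E[\omega^*f(\omega)]$. Maximizing pointwise in $\omega$ gives
$$E\,h(mu_0+u_1\omega)=\max_f\Re[mu_0a_f^*+u_1b_f^*],$$
and therefore
$$G(m)^2=\max_f\big(m^2|a_f|^2+|b_f|^2\big).\tag{4}$$
The function $G$ is continuous, positive, and nondecreasing. Hence the minimum in (3) is attained at some $m\le\max\{\cos\theta,0\}$.

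Finally, let $\kappa_Q=(Q/\pi)^2\sin^2(\pi/Q)$, and define
$$\underline r=\begin{cases}r_\star,&\text{if }\Gamma=\mathbb T\text{ or }\theta\ge\pi/2,\\ \kappa_Mr_\star,&\text{if }\Gamma=\Omega_M\text{ and }\theta<\pi/2.\end{cases}$$

**Theorem 3.1:** Fix $r\in(0,1)$. For all $1\le\rho\le N$, the least cost of a scheme with ratio $r$ at rank $\rho$ is
$$\Theta(N)\quad\text{if }r<\underline r,\qquad\qquad\Theta(N\rho)\quad\text{if }r>r_\star .$$
The implied constants depend only on $\Gamma$, $\epsilon$, and $r$.

*Proof.* The upper bounds are Theorem 4.1 and Proposition 4.2. The lower bounds are Theorem 5.1. □

The threshold can be evaluated as follows.

**Proposition 3.2:** Let $a=\dfrac{\sin\theta+(\pi-\theta)\cos\theta}{\pi}$ and $b=\dfrac{\theta+\sin\theta}{\pi}$.

(i) If $\Gamma=\mathbb T$ and $\theta\ge\pi/2$, then $r_\star=b^2$.

(ii) If $\Gamma=\mathbb T$ and $\theta<\pi/2$, then
$$\left(\frac{\cos^2\theta}{a^2+b^2}+\frac{\sin^2\theta}{b^2}\right)^{-1}\le r_\star\le\left(\cos^2\theta+\frac{\sin^2\theta}{b^2}\right)^{-1}.$$
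In particular, $r_\star\to4/(\pi^2+4)$ as $\epsilon\to0$.

(iii) If $\Gamma=\Omega_M$ and $\theta\ge\pi/2$, then
$$r_\star=\left|\frac\theta\pi+\frac{\chi\sin\theta}{M\sin(\pi/M)}\right|^2,$$
where $\chi=1$ for odd $M$ and $\chi=e^{j\pi/M}$ for even $M$.

*Proof.* See Appendix A. □

## IV. PHASE CODING FROM ONE STORED CODE

Below the threshold, it suffices to store one optimal code of the problem without the similarity constraint. The algorithm has two parameters. The first is an integer $Q\ge3$, with $Q=M$ if $\Gamma=\Omega_M$. The second is a finitely supported distribution $\mu$ on maps $f:\Gamma\to K$.

**Algorithm A**

1. Store a maximizer $\boldsymbol z$ of $\boldsymbol z^\dagger\boldsymbol R\boldsymbol z$ over $\Omega_Q^N$.
2. Draw $f$ from $\mu$ and, independently, one scalar $\omega$ uniformly from $\Gamma$.
3. Output $\boldsymbol c(k)=\boldsymbol c_0(k)\,f\big(\omega\,\boldsymbol z(k)\,\boldsymbol c_0^*(k)\big)$, $k=1,\dots,N$.

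This is a $(\lceil N\log_2Q\rceil,1)$-scheme.

### A. Approximation Bound

**Theorem 4.1:** For every $r<\underline r$, there are $Q$ and $\mu$, independent of $N$, for which Algorithm A has ratio $r$ at every rank.

*Proof.* We may assume $\boldsymbol R\ne0$. Write $\boldsymbol R=\boldsymbol A^\dagger\boldsymbol A$, normalize $v_{\mathbb T}(\boldsymbol R)=1$, and put $m=\|\boldsymbol A\boldsymbol c_0\|\in[0,1]$.

*(1) The value of the output.* Each $\boldsymbol z(k)\boldsymbol c_0^*(k)$ lies in $\Gamma$. For fixed $f$, invariance of the law of $\omega$ gives $E[\boldsymbol c]=a_f\boldsymbol c_0$ and $E[\omega^*\boldsymbol c]=b_f\boldsymbol z$. The functions $1$ and $\omega$ are orthonormal, so Bessel's inequality yields
$$E\|\boldsymbol A\boldsymbol c\|^2\ge|a_f|^2m^2+|b_f|^2\|\boldsymbol A\boldsymbol z\|^2.\tag{5}$$

Suppose that $\Gamma=\Omega_M$ and $\theta\ge\pi/2$. Then $\|\boldsymbol A\boldsymbol z\|^2\ge v(\boldsymbol R,\boldsymbol c_0)$ and $r_\star=G(0)^2=\max_f|b_f|^2$. Thus (5) proves the theorem in this case.

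For the other cases, we use
$$\|\boldsymbol A\boldsymbol z\|^2\ge\kappa_Q.\tag{6}$$
To see this, take $\boldsymbol y\in\mathbb T^N$ with $\|\boldsymbol A\boldsymbol y\|=1$, and let $\omega'$ be uniform on $\mathbb T$. Round each entry of $\omega'\boldsymbol y$ to the nearest point of $\Omega_Q$. The resulting vector $\boldsymbol z'$ satisfies $E[\omega'^*\boldsymbol z']=\sqrt{\kappa_Q}\,\boldsymbol y$, so $E\|\boldsymbol A\boldsymbol z'\|^2\ge\kappa_Q$.

*(2) The constrained optimum.* We claim that
$$v(\boldsymbol R,\boldsymbol c_0)\le H(m)^2.\tag{7}$$
This is immediate when $m\ge\cos\theta$. Otherwise, write $m=\cos\psi$ with $\theta<\psi\le\pi/2$, and put $s=\cos\theta-\sin\theta\cot\psi\ge0$. For every $x\in K$,
$$|x-s|\le|e^{j\theta}-s|=\frac{\sin\theta}{\sin\psi}.$$
Every feasible $\boldsymbol c$ therefore satisfies
$$\|\boldsymbol A\boldsymbol c\|\le s\|\boldsymbol A\boldsymbol c_0\|+\|\boldsymbol A(\boldsymbol c-s\boldsymbol c_0)\|\le s\cos\psi+\frac{\sin\theta}{\sin\psi}=H(m).$$

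*(3) A rounding rule that does not depend on $m$.* Let $\mathcal S\subset[0,1]^2$ be the closed convex hull of the pairs $(|a_f|^2,|b_f|^2)$. For $(\alpha_0,\alpha_1)\in\mathcal S$ and $y\in[0,1]$, consider
$$\alpha_0y+\alpha_1-r_\star H(\sqrt y)^2.\tag{8}$$
The function $H(\sqrt y)^2$ is concave. For $\theta\ge\pi/2$, it is constant. For $\theta<\pi/2$, it equals the concave function
$$y\cos^2\theta+(1-y)\sin^2\theta+\sin(2\theta)\sqrt{y(1-y)}$$
up to the maximum point $y=\cos^2\theta$ of the latter, and is constant afterwards.

Thus (8) is continuous, affine in $(\alpha_0,\alpha_1)$, and convex in $y$. By (3) and (4), its maximum over $\mathcal S$ is nonnegative for every $y$. By the minimax theorem [14], a single point of $\mathcal S$ makes (8) nonnegative for all $y$.

Since $H\ge\sin\theta>0$, we can approximate this point by a finite mixture. For every $r'<r_\star$, we obtain a distribution $\mu$ such that
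$$m^2E_\mu|a_f|^2+E_\mu|b_f|^2\ge r'H(m)^2\qquad\text{for all }m\in[0,1].$$
Together with (5)–(7), this gives the ratio $\kappa_Qr'$. Choose $r'$ close enough to $r_\star$ and, if $\Gamma=\mathbb T$, choose $Q$ large enough. □

Every ratio below one can be reached by enlarging either the records or their number.

**Proposition 4.2:** For every fixed $r<1$, ratio $r$ at rank $\rho$ is attained by a scheme with $B=O(N\rho)$ and $L=1$. It is also attained by a scheme with $B=O(N)$ and $L=2^{O(\rho)}$.

*Proof.* See Appendix B. □

## V. LOWER BOUNDS FOR ALL OFF-LINE SCHEMES

**Theorem 5.1:** Suppose that a $(B,L)$-scheme has ratio $r>0$ at rank $\rho$, where $1\le\rho\le N$.

(i) Then $B+\lambda\ge\dfrac{r\sin^2\theta}{8\ln2}\,N$.

(ii) If $r>r_\star$, then $(B+\lambda)\lambda\ge\gamma N\rho$, where $\gamma>0$ depends only on $\Gamma$, $\epsilon$, and $r$.

The proof occupies the rest of this section. We use two standard inequalities [15].

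- *Hoeffding's lemma.* If $X\in[-1,1]$, then $Ee^{s(X-EX)}\le e^{s^2/2}$ for all real $s$.
- *Bounded differences.* Suppose that changing the $i$-th of several independent variables changes a function $\Phi$ of them by at most $c_i$. Then $\Pr\{\Phi-E\Phi\ge s\}\le\exp(-2s^2/\sum_ic_i^2)$ for $s>0$.

We also use the volume bound for nets. For $0<\eta<1$, any subset of the unit ball of a $D$-dimensional real normed space contains an $\eta$-net of size at most $(3/\eta)^D$.

Let $\boldsymbol\zeta\in\mathbb T^n$ have independent entries with real mean $m$, and fix $\boldsymbol x\in\mathbb T^n$. Then $\Delta=(\boldsymbol\zeta-m\boldsymbol 1)^\dagger\boldsymbol x/n$ satisfies
$$E\exp\big(n|\Delta|^2/8\big)\le2.\tag{9}$$
Indeed, Hoeffding's lemma gives $Ee^{sX}\le e^{s^2/2}$ for $X=\sqrt n\,\Re[\Delta]$. Averaging over a centered Gaussian $s$ of variance $1/2$ gives $Ee^{X^2/4}\le\sqrt2$. The same holds for the imaginary part, and (9) follows from the Cauchy–Schwarz inequality.

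### A. The Hard Instances

We split the code into blocks and place many random unimodular vectors in each block. The similarity code is well aligned with one of them, chosen at random after the records are prepared. A short record cannot anticipate this choice in many blocks.

Fix a minimizer $m\le\max\{\cos\theta,0\}$ of (3), and abbreviate $G=G(m)$ and $H=H(m)$. Choose a random variable $\zeta\in\mathbb T$ with
$$E\zeta=m,\qquad E\,h(\zeta)=H.\tag{10}$$
If $\theta<\pi/2$, take $\zeta=e^{\pm j\arccos m}$ with equal probabilities. If $\theta\ge\pi/2$, then $m=0$, and we take a zero-mean distribution on $\{1,e^{j\theta},e^{-j\theta}\}\subset K$.

Let $T,n,d$ be positive integers with $Tn\le N$. Divide the first $Tn$ positions into $T$ blocks of length $n$, and denote the $t$-th block of $\boldsymbol c$ by $\boldsymbol c^{(t)}$. For $t\le T$ and $i\le d$, draw $\boldsymbol\omega_{ti}$ uniformly from $\Gamma^n$, and draw a vector $\boldsymbol\zeta_{ti}$ whose $n$ entries are copies of $\zeta$. All entries are independent. Define $\boldsymbol R$, of rank at most $Td$, by
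$$\boldsymbol c^\dagger\boldsymbol R\boldsymbol c=\frac1{n^2}\sum_{t=1}^T\sum_{i=1}^d\big|(\boldsymbol\omega_{ti}\odot\boldsymbol\zeta_{ti})^\dagger\boldsymbol c^{(t)}\big|^2.\tag{11}$$
Independently, draw $J=(J_1,\dots,J_T)$ uniformly from $\{1,\dots,d\}^T$. Set $\boldsymbol c_0^{(t)}=\boldsymbol\omega_{tJ_t}$, and set any remaining entries of $\boldsymbol c_0$ to one.

For $\boldsymbol c=\boldsymbol c_0\odot\boldsymbol x$, the term $i=J_t$ of (11) equals $|\boldsymbol\zeta_{tJ_t}^\dagger\boldsymbol x^{(t)}/n|^2$. Take $\boldsymbol x^{(t)}(k)=\Pi(\boldsymbol\zeta_{tJ_t}(k))$. By (10) and Jensen's inequality,
$$E\,v(\boldsymbol R,\boldsymbol c_0)\ge TH^2.\tag{12}$$

To bound the value of an arbitrary feasible code, define
$$\boldsymbol w_{ti}=\boldsymbol\omega_{ti}\odot\boldsymbol\zeta_{ti}\odot\boldsymbol\omega_{tJ_t}^*\quad(i\ne J_t),\qquad\Delta_t=\frac1n(\boldsymbol\zeta_{tJ_t}-m\boldsymbol 1)^\dagger\boldsymbol x^{(t)},$$
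$$F_t=\frac1n\max_{\boldsymbol y\in K^n}\Big(m^2|\boldsymbol 1^\dagger\boldsymbol y|^2+\sum_{i\ne J_t}|\boldsymbol w_{ti}^\dagger\boldsymbol y|^2\Big)^{1/2}.$$
The numbers $\boldsymbol\zeta_{tJ_t}^\dagger\boldsymbol x^{(t)}/n$ and $m\boldsymbol 1^\dagger\boldsymbol x^{(t)}/n$ lie in the unit disc and differ by $\Delta_t$. Their squared moduli thus differ by at most $2|\Delta_t|$, and
$$\boldsymbol c^\dagger\boldsymbol R\boldsymbol c\le\sum_{t=1}^TF_t^2+2\sum_{t=1}^T|\Delta_t|.\tag{13}$$

### B. Two Estimates

Fix $0<\eta\le1/4$. The first sum in (13) does not depend on the scheme.

**Lemma 5.2:** If $d\le\eta^3n$, then $E[F_t^2]\le(G+3\eta)^2/(1-\eta)^2$.

*Proof.* Condition on $J$ and $\boldsymbol\omega_{tJ_t}$, and relabel the vectors $\boldsymbol w_{ti}$ as $\boldsymbol w_1,\dots,\boldsymbol w_{d-1}$. Their entries are independent copies of $\omega\zeta$, with $\omega$ and $\zeta$ independent. For $\boldsymbol u=(u_0,\dots,u_{d-1})\in\mathbb C^d$, put
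$$\Phi(\boldsymbol u)=\frac1n\sum_{k=1}^nh\Big(mu_0+\sum_{i=1}^{d-1}u_i\boldsymbol w_i(k)\Big).$$
Writing the Euclidean norm as a maximum of real inner products gives $F_t=\max_{\|\boldsymbol u\|=1}\Phi(\boldsymbol u)$.

Fix a unit vector $\boldsymbol u$, and let $W=\sum_{i\ge1}u_i\boldsymbol w_i(k)$. Then $E|W|^2=1-|u_0|^2$. Moreover, $W$ has the same law as $\omega W$ for an independent $\omega$. By (1), homogeneity, and Jensen's inequality,
$$E\,\Phi(\boldsymbol u)=E\,h(mu_0+W\omega)\le G\,E\sqrt{|u_0|^2+|W|^2}\le G.$$
Changing one entry $\boldsymbol w_i(k)$ changes $\Phi(\boldsymbol u)$ by at most $2|u_i|/n$. Hence
$$\Pr\{\Phi(\boldsymbol u)\ge G+s\}\le e^{-ns^2/2}.$$

Let $\mathcal N$ be an $\eta$-net of the unit sphere with $\ln|\mathcal N|\le2d\ln(3/\eta)\le2d/\eta$. Put $Y=\max_{\boldsymbol u\in\mathcal N}\max\{\Phi(\boldsymbol u)-G,0\}$. Then
$$E[Y^2]\le\int_0^\infty\min\{1,|\mathcal N|e^{-ny/2}\}\,dy=\frac2n\big(1+\ln|\mathcal N|\big)\le6\eta^2.$$
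Since $\Phi$ is subadditive and positively homogeneous, $F_t\le G+Y+\eta F_t$. Rearranging and taking $L^2$ norms proves the lemma. □

The second sum in (13) is small for all $L$ candidates at once, unless the records are long.

**Lemma 5.3:** Let $q$ be an integer with $1\le q\le\eta d/32$. Suppose that
$$T\ge\frac{32}\eta\log_2\frac L\eta,\qquad\eta n\ge73,\qquad B+T\le\frac{\eta nqT}{16}.\tag{14}$$
Then, with probability at least $1-2\eta$, every candidate of a given $(B,L)$-scheme satisfies $\sum_t|\Delta_t|^2\le\eta T$.

*Proof.* Condition on $U$ and on all the vectors $\boldsymbol\omega_{ti}$. The similarity code is then a function of $J$ alone. Write $\mathcal Z$ for the collection of all the $\boldsymbol\zeta_{ti}$.

For $l\le L$ and a fixed string $s\in\{0,1\}^B$, the code $g(l,s,\boldsymbol c_0,U)$ depends on $J$ but not on $\mathcal Z$. Call $(l,s,J)$ *successful* if this code has $\sum_t|\Delta_t|^2>\eta T$. Let $\varphi(l,s)$ be the fraction of index vectors $J$ for which $(l,s,J)$ is successful. This fraction is a function of $\mathcal Z$. Put
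$$\beta=2^{-\eta T/32}\le\eta/L .$$
We first bound $\Pr\{\varphi(l,s)>\beta\}$ for fixed $(l,s)$.

Draw independent uniform index vectors $J^1,\dots,J^q$. Call a pair $(\nu,t)$ *repeated* if $J^\nu_t\in\{J^1_t,\dots,J^{\nu-1}_t\}$, and let $V$ be the number of repeated pairs. Given all earlier indices, each pair is repeated with probability at most $q/d$. Therefore
$$E\,2^V\le(1+q/d)^{qT}\le2^{\eta qT/16},$$
and Markov's inequality gives $\Pr\{V\ge\eta qT/8\}\le\beta^{2q}$.

Given $\mathcal Z$, let $X$ be the probability that all $q$ triples $(l,s,J^\nu)$ are successful and $V<\eta qT/8$. Then
$$\varphi(l,s)^q\le\beta^{2q}+X.\tag{15}$$

On the event defining $X$, the sum of the $qT$ values $|\Delta_t|^2$ exceeds $\eta qT$. Each value is at most $4$, so the non-repeated pairs contribute more than $\eta qT/2$. For fixed $J^1,\dots,J^q$, these pairs involve distinct vectors $\boldsymbol\zeta_{ti}$, each tested against a fixed vector. Their contributions are therefore independent. By (9) and Markov's inequality,
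$$E[X]\le2^{qT}e^{-\eta nqT/16}.$$

If $\varphi(l,s)>\beta$, then (15) and $\beta\le1/2$ give
$$X>\beta^q-\beta^{2q}\ge\beta^{2q}\ge2^{-qT}.$$
Using $\eta n\ge73$, we obtain
$$\Pr\{\varphi(l,s)>\beta\}\le4^{qT}e^{-\eta nqT/16}\le2^{-\eta nqT/16}\le2^{-B-T}.$$
There are $L2^B$ pairs $(l,s)$. Hence, with probability at least $1-L2^{-T}\ge1-\eta$ over $\mathcal Z$, all of them satisfy $\varphi(l,s)\le\beta$.

Fix such a $\mathcal Z$. The matrix $\boldsymbol R$ and the records $S_1,\dots,S_L$ are now determined, while $J$ is still uniform. The probability that some $(l,S_l,J)$ is successful is at most $L\beta\le\eta$. □

### C. Proof of Theorem 5.1

*(i)* Take $\boldsymbol c_0=\boldsymbol 1$ and $\boldsymbol R=\boldsymbol\sigma\boldsymbol\sigma^\dagger$, with $\boldsymbol\sigma$ uniform on $\{\pm1\}^N$. The feasible code with entries $e^{j\theta\boldsymbol\sigma(k)}$ shows that $v(\boldsymbol R,\boldsymbol c_0)\ge N^2\sin^2\theta$.

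For fixed $U$, every candidate belongs to a set of at most $L2^B$ codes that does not depend on $\boldsymbol\sigma$. Apply (9) to each of these codes and bound the maximum of the exponentials by their sum. Jensen's inequality then gives
$$rN^2\sin^2\theta\le E\max_l|\boldsymbol\sigma^\dagger\boldsymbol c_l|^2\le8N\ln(2L2^B)=8N(B+\lambda)\ln2 .$$

*(ii)* Since $r>G^2/H^2$, we can fix $\eta\in(0,1/4]$ such that
$$\frac{(G+3\eta)^2}{(1-\eta)^2}+2\sqrt\eta+8\eta<rH^2.\tag{16}$$
Set $T=\lceil(32/\eta)\log_2(L/\eta)\rceil$. Then $T\le C\lambda$, where $C=1+(32/\eta)\log_2(1/\eta)$.

If $\rho/T<128/\eta^4$, then $\lambda\ge\eta^4\rho/(128C)$, and the claim follows from (i). Otherwise, put
$$n=\Big\lfloor\frac NT\Big\rfloor,\qquad d=\Big\lfloor\frac{\eta^3\rho}{2T}\Big\rfloor,\qquad q=\Big\lfloor\frac{\eta d}{32}\Big\rfloor .$$
Since $\lfloor y\rfloor\ge y/2$ for $y\ge1$, we have
$$n\ge\frac N{2T},\qquad d\ge\frac{\eta^3\rho}{4T}\ge\frac{32}\eta,\qquad q\ge\max\Big\{1,\frac{\eta^4\rho}{256T}\Big\}.$$
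Also $Td\le\rho$, $d\le\eta^3n$, and $\eta n\ge73$. In particular, the scheme's guarantee applies to every instance (11).

Suppose that $B+T\le\eta nqT/16$. Lemma 5.3, the Cauchy–Schwarz inequality, and $|\Delta_t|\le2$ give
$$E\max_l\sum_t|\Delta_t|\le T(\sqrt\eta+4\eta).$$
Combining this with (13), Lemma 5.2, (16), and (12), we obtain
$$E\max_l\boldsymbol c_l^\dagger\boldsymbol R\boldsymbol c_l<rTH^2\le r\,E\,v(\boldsymbol R,\boldsymbol c_0).$$
This contradicts the guarantee, averaged over the instances. Therefore
$$C^2(B+\lambda)\lambda\ge(B+T)T>\frac{\eta nqT^2}{16}\ge\frac{\eta^5N\rho}{8192}.\qquad\square$$

Replacing $\boldsymbol R$ by $\boldsymbol R+\tau\boldsymbol I$ adds $\tau N$ to the value of every phase code. The proof of (i) survives on letting $\tau\to0$. The proof of (ii) survives for small $\tau>0$, because (16) is strict. Thus Theorem 5.1, with $\rho=N$, also holds for schemes that are only required to work on the positive definite matrices of the radar model.

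## VI. PERFORMANCE ANALYSIS

In our notation, the bound of [1] for continuous phases is
$$R_c=\frac\pi4\,\frac{\sin^2\theta}{(\pi-\theta)^2}.$$
It is proved against the SDP value, which is at least $v(\boldsymbol R,\boldsymbol c_0)$. It is therefore also a ratio against the constrained optimum, though possibly a conservative one. The table compares it with the values from Proposition 3.2.

| $\epsilon$ | $\to0$ | $0.5$ | $1$ | $\sqrt2$ | $1.5$ | $\sqrt3$ | $\to2$ |
|---|---|---|---|---|---|---|---|
| $R_c$ | 0 | 0.026 | 0.134 | 0.318 | 0.370 | 0.537 | 0.785 |
| $r_\star$ | 0.288 | 0.310–0.320 | 0.423–0.441 | 0.670 | 0.732 | 0.888 | 1 |

*Number of randomizations.* Fix $r\in(r_\star,1)$ and take $\rho=N$. If $B=O(N)$, Theorem 5.1 forces $L=2^{\Omega(N)}$. If $L$ is polynomial in $N$, it forces $B=\Omega(N^2/\log N)$.

As an example, take $M=4$ and $\epsilon=1.5$, the setting of Figure 8 in [1]. The bound proved there is about $0.445$, and $r_\star=5/8$. The finite alphabet algorithm of [1] needs exponentially many randomizations to guarantee any fixed ratio above $5/8$. So does every other scheme with records of linear size. This statement is asymptotic and does not conflict with the experiments of [1] on short codes.

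*Polynomial time.* Step 1 of Algorithm A solves an NP-hard problem. The randomized algorithms of [2], [3] produce in polynomial time a vector $\boldsymbol z\in\Omega_Q^N$ with $E[\boldsymbol z^\dagger\boldsymbol R\boldsymbol z]\ge(\pi/4)\kappa_Qv_{\mathbb T}(\boldsymbol R)$. Using this in place of (6) gives, for continuous phases, a polynomial-time scheme with any ratio below $(\pi/4)r_\star$. As $\epsilon\to0$, this value tends to $\pi/(\pi^2+4)\approx0.227$, whereas $R_c\to0$.

*The cost of not knowing the similarity code.* For continuous phases and small $\epsilon$, a polynomial-time algorithm that sees $\boldsymbol R$ and $\boldsymbol c_0$ together exceeds $r_\star$. Restrict the code to
$$\boldsymbol c(k)=\boldsymbol c_0(k)(\sigma_0\cos\theta+j\sigma_k\sin\theta),\qquad\sigma_0,\dots,\sigma_N\in\{\pm1\},$$
where a global sign change makes $\sigma_0=1$. The objective is a real positive semidefinite form in the signs, so Nesterov's algorithm [16] attains $2/\pi$ of its maximum in expectation.

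Every point of $K$ is within $1-\cos\theta$ of the chord joining $e^{\pm j\theta}$. Also $v(\boldsymbol R,\boldsymbol c_0)\ge b^2v_{\mathbb T}(\boldsymbol R)$, by (5) with $f=\Pi$ and $Q\to\infty$. By convexity, the resulting ratio for small $\theta$ is at least
$$\frac2\pi\Big(1-\frac{1-\cos\theta}{b}\Big)^2,$$
which tends to $2/\pi$. This limit is about 3.4 dB above $4/(\pi^2+4)$. In the worst case, unlimited computation cannot recover this loss within an off-line scheme of cost $o(N^2)$.

## VII. CONCLUSIONS

We have found the worst-case limit of phase code design when the covariance is processed before the similarity code is known. For continuous phases, and for finite alphabets whose admissible phases span at least a half circle, the least cost jumps from $\Theta(N)$ to $\Theta(N^2)$ at the ratio (3). Below it, one stored code and one random rotation suffice. Above it, with records of linear size, exponentially many randomizations are needed.

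Three questions remain open.

1. For narrower finite alphabets, we have not closed the interval between $\kappa_Mr_\star$ and $r_\star$.
2. The trade-off between $B$ and $L$ is tight at its two ends, but we have not determined it between them.
3. Our hard instances use general covariances and similarity codes. The limit may be higher for stationary clutter or for a prescribed family of similarity codes.

## VIII. APPENDIX A: PROOF OF PROPOSITION 3.2

*Proof.* Let $\Gamma=\mathbb T$. By rotation invariance,
$$G(0)=E\,h(\omega)=\frac1{2\pi}\Big(2\theta+2\int_0^{\pi-\theta}\cos t\,dt\Big)=b.$$
Direct integration also gives $a_\Pi=a$ and $b_\Pi=b$. If $\theta\ge\pi/2$, then $H\equiv1$ and $r_\star=G(0)^2$. This proves (i).

For (ii), it suffices to consider $m=\cos\psi$ with $\theta\le\psi\le\pi/2$, where $H(m)=\cos(\psi-\theta)$. Every $f$ satisfies $|a_f|^2+|b_f|^2\le1$ and $|b_f|\le b$. Using these facts for the upper bound and $f=\Pi$ for the lower bound, (4) gives
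$$(a^2+b^2)\cos^2\psi+b^2\sin^2\psi\le G(m)^2\le\cos^2\psi+b^2\sin^2\psi .$$
For $P\ge b^2$, the Cauchy–Schwarz inequality gives
$$\frac{P\cos^2\psi+b^2\sin^2\psi}{\cos^2(\psi-\theta)}\ge\Big(\frac{\cos^2\theta}P+\frac{\sin^2\theta}{b^2}\Big)^{-1}.$$
Equality holds when $\tan\psi=(P/b^2)\tan\theta$, and this $\psi$ lies in the allowed range. Taking $P=a^2+b^2$ and $P=1$ proves the two bounds. As $\theta\to0$, we have $a\to1$, $b\to0$, and $(\sin\theta)/b\to\pi/2$, which gives the limit.

For (iii), we again have $r_\star=G(0)^2$, where $G(0)=\max_\phi E\,h(e^{j\phi}\omega)$. By periodicity and conjugation symmetry, we may take $0\le\phi\le\pi/M$. Write $\theta=2\pi D/M$ and $\omega=e^{j2\pi k/M}$ with $-M/2\le k<M/2$. For all these $\phi$, a point of $K$ nearest to $e^{j\phi}\omega$ is
$$f(\omega)=\begin{cases}e^{-j\theta},&k<-D,\\ \omega,&|k|\le D,\\ e^{j\theta},&k>D.\end{cases}$$
Hence $G(0)\le|b_f|$, and (4) gives equality. Summing a geometric progression,
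$$Mb_f=2D+\sum_{i=D+1-\lceil M/2\rceil}^{\lfloor M/2\rfloor-D}e^{j2\pi i/M}=2D+\frac{\chi\sin\theta}{\sin(\pi/M)}.$$
Since $2D/M=\theta/\pi$, this proves (iii). □

## IX. APPENDIX B: PROOF OF PROPOSITION 4.2

*Proof.* Write $\boldsymbol R=\boldsymbol A^\dagger\boldsymbol A$ with $\boldsymbol A\in\mathbb C^{\rho\times N}$. Normalize $v_{\mathbb T}(\boldsymbol R)=1$, and abbreviate $v=v(\boldsymbol R,\boldsymbol c_0)$. By (5) and (6), $v\ge\kappa_3G(0)^2>0$. It therefore suffices to find, for any fixed $\eta\in(0,1)$, a candidate with $\|\boldsymbol A\boldsymbol c\|\ge\sqrt v-3\eta$.

For the first scheme, equip $\mathbb C^{\rho\times N}$ with the norm $\max_{\boldsymbol c\in\mathbb T^N}\|\boldsymbol A\boldsymbol c\|$. Store the point $\tilde{\boldsymbol A}$ nearest to $\boldsymbol A$ in an $\eta$-net of the unit ball. This takes $\lceil2N\rho\log_2(3/\eta)\rceil$ bits. A feasible maximizer of $\|\tilde{\boldsymbol A}\boldsymbol c\|$ satisfies $\|\boldsymbol A\boldsymbol c\|\ge\sqrt v-2\eta$.

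For the second scheme, let $\boldsymbol u_1,\dots,\boldsymbol u_L$ be an $\eta$-net of the unit sphere of $\mathbb C^\rho$, with $L\le(3/\eta)^{2\rho}$. Each $\boldsymbol y_l=\boldsymbol A^\dagger\boldsymbol u_l$ has $\|\boldsymbol y_l\|_1\le1$. The $l$-th record stores a vector $\tilde{\boldsymbol y}_l$ within $l_1$ distance $\eta$ of $\boldsymbol y_l$, using $\lceil2N\log_2(3/\eta)\rceil$ bits. Let $\boldsymbol c_l$ be a feasible maximizer of $\Re[\tilde{\boldsymbol y}_l^\dagger\boldsymbol c]$.

Take an optimal code $\hat{\boldsymbol c}$, and choose $l$ such that $\boldsymbol u_l$ is within $\eta$ of $\boldsymbol A\hat{\boldsymbol c}/\sqrt v$. Then
$$\|\boldsymbol A\boldsymbol c_l\|\ge\Re[\boldsymbol y_l^\dagger\boldsymbol c_l]\ge\Re[\boldsymbol y_l^\dagger\hat{\boldsymbol c}]-2\eta\ge\sqrt v-3\eta.\qquad\square$$
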